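# A Measure of Dissipation for Individual Sequences with Application to Universal Estimation of the Least Entropy Production

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least dissipation of a finite-alphabet stationary source is the smallest rate of entropy production at which time-homogeneous Markov machines with hidden states can reproduce its statistics. It is shown that, like the entropy, this quantity can be recovered from one sample path of every stationary ergodic source, in discrete or continuous time. Up to a vanishing error, the estimate is also a lower confidence bound on the entropy produced by any such machine, whatever its size and initial law, and it is asymptotically the largest such bound (under a continuity condition in continuous time). Two further results hold in discrete time. For every ergodic source, the Ziv–Merhav divergence between a sequence and its reversal is asymptotically at most the least dissipation. For every individual sequence with limiting block frequencies, the least dissipation is exactly the cost of printing that sequence by finite-state machines with the best probability exponent. A universal test for hidden equilibrium follows.**

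***Index Terms*—Cross parsing, entropy production, finite-state machines, individual sequences, time reversal, universal estimation, universal hypothesis testing.**

## I. Introduction

CONSIDER a sequence $\boldsymbol x$ of $n$ letters from a finite alphabet $\mathsf A$ of size $A\ge2$, and let $c(\boldsymbol x)$ be the number of phrases in its Lempel–Ziv (LZ) incremental parsing. If the source is stationary and ergodic with entropy rate $H$, then [1]

$$\lim_{n\to\infty}\frac1n c(\boldsymbol x)\ln c(\boldsymbol x)=H\quad\text{almost surely.}\tag{1}$$

Ziv and Merhav [2] sought a counterpart of (1) for relative entropy. They parsed a second sequence $\boldsymbol z$ into $c(\boldsymbol z|\boldsymbol x)$ longest matches in $\boldsymbol x$ and proved that

$$\Delta(\boldsymbol z\|\boldsymbol x)=\frac1n\left[c(\boldsymbol z|\boldsymbol x)\ln n-c(\boldsymbol z)\ln c(\boldsymbol z)\right]\tag{2}$$

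converges to the relative entropy rate of two independent Markov sources. Their theorem has been extended under decoupling conditions [3], but the generality of (1) is out of reach for two sources. The underlying waiting-time theorem fails for some ergodic sources [4], and no consistent test decides whether two ergodic sources are equal [5].

A prominent application of (2) involves only one source. A physical system is observed through a coarse variable, and the record $\boldsymbol x$ is parsed with respect to its reversal $\tilde{\boldsymbol x}$. The result is read as a lower bound on the entropy produced by the hidden dynamics [6], [7]. This leaves two difficulties. First, consistency theorems for such string-matching estimators assume mixing or decoupling [8], which cannot be checked when most of the system is hidden. Second, the relative entropy between a source and its reversal is not the best bound. Skinner and Dunkel [9] observed that the best bound is the least entropy production among all hidden dynamics that reproduce the observed statistics, and that it can be positive for a time-symmetric source (see also [10]). This minimum is defined from the observed law, as are the bounds surveyed in [11]. The question is whether a single record determines it.

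We show that it does, for all the sources covered by (1). Writing $\sigma(P)$ for the least dissipation of a source $P$, we construct a function $\hat\sigma$ of individual sequences such that

$$\lim_{n\to\infty}\hat\sigma(\boldsymbol x)=\sigma(P)\quad\text{almost surely}\tag{3}$$

for every stationary ergodic $P$. It comes with a converse: except with vanishing probability, a time-homogeneous Markov machine that emits $\boldsymbol x$ produces entropy at least $n\hat\sigma(\boldsymbol x)-o(n)$. Unlike the converse of [1], this one places no limit on the number of states. We also prove, with no mixing assumption, that $\Delta(\boldsymbol x\|\tilde{\boldsymbol x})$ is asymptotically at most $\sigma(P)$. These results are stated and proved in Section II.

In Section III the source is removed. We prove a coding theorem and its converse for the cost of printing an individual sequence, and then give a test that decides whether an ergodic source can be explained by a system in equilibrium.

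## II. Formulation and Proofs of the Main Results

Time is either discrete or continuous. The two cases are treated together, and in discrete time integrals over $t$ mean sums. The norm $\|\cdot\|$ is total variation, the largest difference between the probabilities of an event.

A *machine* $\mathcal M$ consists of a finite state set, an output map $f$ into $\mathsf A$, an initial law $p_0$, and a matrix $W$ of transition probabilities. In continuous time $W$ holds the jump rates and has zero diagonal. A *run* of integer duration $n$ is the state path $S_t$, for $t=0,\dots,n-1$ or $t\in[0,n]$. Its *record* $\boldsymbol X$ is $X_t=f(S_t)$.

Let $s_0,\dots,s_m$ be the successive states of a run, and let $p_*$ be the law of the final state. The entropy produced by the run is [12]

$$\Lambda_n=\ln\frac{p_0(s_0)}{p_*(s_m)}+\sum_{j=1}^m\ln\frac{W(s_{j-1},s_j)}{W(s_j,s_{j-1})}\in(-\infty,\infty].\tag{4}$$

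This is the standard definition for states that are unchanged by time reversal. Let $E_*$ refer to the same machine started from $p_*$. A comparison of path densities gives, for every nonnegative function $g$ of runs,

$$E\left[e^{-\Lambda_n}g(\text{reversed run})\right]\le E_*\left[g(\text{run})\right].\tag{5}$$

A machine with initial law $\mu$ is *stationary* if its flux $M(s,s')=\mu(s)W(s,s')$ is balanced, meaning that each row sum equals the corresponding column sum. Its mean entropy production per unit time is then

$$\sigma(\mathcal M)=\sum_{s,s'}M(s,s')\ln\frac{M(s,s')}{M(s',s)}.\tag{6}$$

A *source* $P$ is a stationary $\mathsf A$-valued process. In continuous time it is assumed measurable, with $P\{X_t\ne X_0\}\to0$ as $t\to0$. Its *least dissipation* is

$$\sigma(P)=\inf\ \liminf_{j\to\infty}\sigma(\mathcal M_j)\in[0,\infty].\tag{7}$$

The infimum is over all sequences of stationary machines whose outputs converge to $P$ in every finite-dimensional distribution, and $\inf\emptyset=\infty$. This is the closure of the bound proposed in [9].

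We now define the estimator. Let $k=\lfloor\ln n/(2\ln A)\rfloor$. Put $\tau=1$ in discrete time and $\tau=2^{-\lfloor\frac12\log_2k\rfloor}$ in continuous time. The *block* at time $t$ is $(x_t,x_{t+\tau},\dots,x_{t+(k-1)\tau})$. Let $q_{\boldsymbol x}$ be its empirical distribution over $0\le t<n-k$, and let $P_{\mathcal M}$ be its law under a stationary machine. Define

$$\hat\sigma(\boldsymbol x)=\inf_{\mathcal M\text{ stationary}}\left\{\sigma(\mathcal M)+\|P_{\mathcal M}-q_{\boldsymbol x}\|\ln n\right\}.\tag{8}$$

This is a $(\ln n)$-Lipschitz function of $q_{\boldsymbol x}$, and a one-state machine shows that $0\le\hat\sigma\le\ln n$.

A *pattern* assigns letters to finitely many nonnegative time offsets, which are integers in discrete time and dyadic rationals in continuous time. In discrete time, every function of the record is called *regular*. In continuous time, a function is regular if it depends continuously on finitely many dyadic samples and finitely many occupation times of patterns in intervals $[i,i+1)$. Thus $\hat\sigma$ is regular.

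*Theorem 1:* In both discrete and continuous time we have the following.

a) For every ergodic source $P$, $\hat\sigma(\boldsymbol X)\to\sigma(P)$ almost surely.

b) Let $\gamma_n=3n^{-1/9}\ln^2n$. For $n\ge n_0(A)$ and every machine, stationary or not,

$$\Pr\left\{\Lambda_n<n[\hat\sigma(\boldsymbol X)-\gamma_n]\right\}\le e^{-\sqrt n}.\tag{9}$$

c) Let $T_n$ be regular functions such that $\Pr\{\Lambda_n<nT_n(\boldsymbol X)\}\to0$ uniformly over stationary machines. Then for every ergodic $P$ and every $\epsilon>0$,

$$P\{T_n(\boldsymbol X)>\sigma(P)+\epsilon\}\to0.$$

Thus $\sigma(P)$ is exactly the dissipation that one record can certify, and a single function certifies it for all ergodic sources.

The next theorem concerns cross parsing in discrete time. Parse $\boldsymbol x$ from left to right into the longest strings that occur in $\tilde{\boldsymbol x}$. Extend every phrase except the last by the letter that follows it. Let $m_w$ be the number of extended phrases equal to $w$, and put

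$$\Gamma(\boldsymbol x)=\frac1n\sum_wm_w\ln m_w.\tag{10}$$

For example, $\boldsymbol x=(0120120121)$ is parsed as $(0,12,0,12,0,121)$. Here $m_{01}=3$ and $m_{120}=2$, so $n\Gamma=3\ln3+2\ln2$. With a suffix tree, $\Gamma$ is computable in linear time.

*Theorem 2:* In discrete time we have the following.

a) Let $\epsilon_n=K\ln\ln n/\ln n$, where $K$ is a suitable constant depending only on $A$. For $n\ge n_0(A)$ and every machine,

$$\Pr\left\{\Lambda_n<n[(1-\epsilon_n)\Gamma(\boldsymbol X)-\epsilon_n]\right\}\le n^{-2}.\tag{11}$$

b) For every ergodic $P$ with $\sigma(P)<\infty$, almost surely,

$$\limsup_{n\to\infty}\Delta(\boldsymbol X\|\tilde{\boldsymbol X})\le\limsup_{n\to\infty}\Gamma(\boldsymbol X)\le\sigma(P).\tag{12}$$

c) Let $P$ be ergodic and $0<d<\infty$. If $\liminf_n\frac1n\ln[P(\boldsymbol X)/P(\tilde{\boldsymbol X})]\ge d$ almost surely, then $\liminf_n\Delta(\boldsymbol X\|\tilde{\boldsymbol X})\ge d$ almost surely.

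The following fact shows that infinite hidden systems are covered as well.

*Proposition:* In discrete time, $\sigma(P)$ is the minimum of $D(M\|M^T)$ over all stationary Markov chains on standard Borel spaces of which $P$ is a measurable function. Here $M$ is the law of $(S_0,S_1)$, $M^T$ is the law of $(S_1,S_0)$, and $D$ is relative entropy.

The proofs occupy the rest of this section. Their main step replaces any run that is not too improbable by a stationary machine with similar statistics and almost no extra dissipation. The device of conditioning on an event and bounding a divergence is Csiszár's [13], and the functional $I$ below is the familiar rate function for empirical flows [14]. Using martingales in both directions of time goes back to Lyons and Zheng [15].

For nonnegative arrays $a$ and $b$, let

$$I(a|b)=\sum\left[a\ln\frac ab-a+b\right]=\sup_\phi\sum\left[a\phi-b(e^\phi-1)\right].\tag{13}$$

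This function is nonnegative, jointly convex and homogeneous, and hence subadditive. Also, $\sigma(\mathcal M)=I(M^T|M)=I(M|M^T)$.

*Lemma 1:* For a run of duration $n$ of any machine, let $G$ be an event such that $\Pr(G)\ge e^{1-n\delta}$ and $\Lambda_n\le n\theta$ on $G$. Then for any block length $1\le k<n$ and any $0<\eta\le\frac12$, there is a stationary machine $\mathcal M'$ with

$$\sigma(\mathcal M')\le\theta+\frac\delta\eta+\frac1n\ln\frac1\eta,\tag{14}$$

$$\left\|P_{\mathcal M'}-E[q_{\boldsymbol X}|G]\right\|\le\sqrt{\frac{k\delta}2}+\sqrt{\frac{k(\delta+\eta\theta)}2}+\frac{2k}n.\tag{15}$$

*Proof:* By Jensen's inequality,

$$E\left[1_Ge^Y\right]\le1\quad\text{implies}\quad E[Y|G]\le n\delta-1.\tag{16}$$

*Step 1: The conditioned flux.* Conditionally on $G$, let $n\mu(s)$ be the expected time spent in $s$, and let $nJ(s,s')$ be the expected number of transitions from $s$ to $s'$. Put $N(s,s')=\mu(s)W(s,s')$. For a real function $\phi$ on pairs of states, let

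$$Y_\phi=\sum_j\phi(s_{j-1},s_j)-\int\sum_{s'}W(S_t,s')\left(e^{\phi(S_t,s')}-1\right)dt-1,$$

where the integral extends over the whole run.

For every initial law, $Ee^{Y_\phi}\le1$. In continuous time this follows from the exponential martingale of a jump process. In discrete time it follows by applying $u\le e^{u-1}$ at each step; the final $-1$ absorbs the term $t=n-1$.

The integral is unchanged when the run is reversed. By (5), we may therefore apply (16) both to $Y_\phi$ and to $Y_\phi(\text{reversed run})-n\theta$. Taking suprema over $\phi$ gives

$$I(J|N)\le\delta,\qquad I(J^T|N)\le\delta+\theta.$$

Let $B=(1-\eta)J+\eta J^T$. Expanding (13) gives the identity

$$(1-\eta)I(J|N)+\eta I(J^T|N)=(1-\eta)I(J|B)+\eta I(J^T|B)+I(B|N).$$

The left side is at most $\delta+\eta\theta$. Moreover, $B^T$ is a convex combination of $J^T$ and $B$. Hence

$$I(B|N)\le\delta+\eta\theta,\qquad I(B^T|B)\le I(J^T|B)\le\theta+\delta/\eta.\tag{17}$$

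*Step 2: The new machine.* Close each run into a cycle by setting $C_0(s,s')=\frac1n\Pr\{s_m=s,\,s_0=s'\mid G\}$. Then $J+C_0$ is balanced, and in discrete time both of its marginals equal $\mu$. The same holds for $B+C$, where $C=(1-\eta)C_0+\eta C_0^T$.

Let $\mathcal M'$ be the stationary machine on the support of $\mu$ with output map $f$, law $\mu$ and flux $B+C$. Diagonal entries are ignored in continuous time. The array $C$ has total mass $1/n$, and $C^T\le C/\eta$, so $I(C^T|C)\le\frac1n\ln\frac1\eta$. Subadditivity and (17) give (14).

*Step 3: Blocks of the new machine.* Let $u$ be the block law of the original machine started from $\mu$. Put $b(s,s')=B(s,s')/\mu(s)$ and $\kappa(s)=\sum_{s'}C(s,s')/\mu(s)$, with $\kappa=0$ off the support of $\mu$.

Consider a hybrid process started from $\mu$. It moves according to $b$ and raises a flag with probability (or rate) $\kappa$. From the flag on it follows $W$; in discrete time this includes the flagged step. The hybrid can be coupled to agree with $\mathcal M'$ until the flag. So at each time it is unflagged and in state $s$ with probability at most $\mu(s)$. In particular, it is flagged by time $k$ with probability at most $k/n$.

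Compare the hybrid with the original machine started from $\mu$ and equipped with a flag of the same probability (or rate) $\kappa$ that does not affect its motion. Relative entropy accrues only before the flag. In continuous time it accrues at rate $I(b(s,\cdot)|W(s,\cdot))$. In discrete time the amount per step is

$$\sum_{s'}b\ln\frac b{(1-\kappa)W}\le\sum_{s'}b\ln\frac bW+\kappa=I(b(s,\cdot)|W(s,\cdot)).$$

The total over one block is therefore at most $kI(B|N)$. By Pinsker's inequality and (17),

$$\|P_{\mathcal M'}-u\|\le\sqrt{k(\delta+\eta\theta)/2}+k/n.\tag{18}$$

*Step 4: Blocks of the record.* Fix $F\subset\mathsf A^k$. Let $\xi_t$ be the indicator that the block at $t$ lies in $F$, minus its conditional probability given $S_t$. Along each residue class of $t$ modulo $k$ in $[0,n-k)$, these are at most $n/k$ martingale differences, each with conditional range at most 1. Hoeffding's lemma, followed by Jensen's inequality over the residues, gives

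$$E\exp\left(\lambda\int_{[0,n-k)}\xi_t\,dt\right)\le e^{\lambda^2kn/8}.$$

Apply (16) and optimize over $\lambda>0$. The conditional mean of the integral given $G$ is then at most $n\sqrt{k\delta/2}$. It follows that

$$E[q_{\boldsymbol X}(F)|G]\le u(F)+\sqrt{k\delta/2}+k/n.$$

Since $F$ is arbitrary, this and (18) give (15). □

*Proof of Theorem 1 b):* Partition the distributions $q$ on $\mathsf A^k$ according to the integers $\lfloor nq(w)\rfloor$. Since $A^k\le\sqrt n$, there are at most $(n+1)^{\sqrt n}$ cells, each of diameter at most $n^{-1/2}$.

In each cell fix a point $q$, and put $\theta=\hat\sigma(q)-\frac23\gamma_n$. Let $G$ be the event that $q_{\boldsymbol X}$ lies in the cell and $\Lambda_n\le n\theta$. By the Lipschitz property, these events cover the event in (9).

Suppose that $\Pr(G)\ge e^{1-n^{2/3}}$ for some cell. Apply Lemma 1 with $\delta=n^{-1/3}$ and $\eta=n^{-2/9}$, and substitute $\mathcal M'$ in (8). Since $k\le\ln n$ and $\theta\le\ln n$, we obtain

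$$\hat\sigma(q)\le\theta+(1+o(1))\,n^{-1/9}\ln^2n,$$

where the $o(1)$ term depends only on $n$. For large $n$ this contradicts the choice of $\theta$. The probability in (9) is therefore at most $(n+1)^{\sqrt n}e^{1-n^{2/3}}\le e^{-\sqrt n}$. □

In continuous time, a machine might imitate a source at the sampling times and behave differently between them. The next lemma shows that this would require unbounded dissipation.

*Lemma 2:* Suppose that $\sigma(\mathcal M_j)\le\sigma_0<\infty$ and that the probabilities of all patterns converge to those of a source $P$. Then all finite-dimensional distributions converge.

*Proof:* Only continuous time needs an argument. Given a stationary machine with $\sigma(\mathcal M)\le\sigma_0$, consider the reversible machine with the same $\mu$ and flux $\bar M=(M+M^T)/2$. By convexity, $I(M|\bar M)\le\sigma_0/2$. By Pinsker's inequality, the two path laws on $[0,h]$ are within $\frac12\sqrt{h\sigma_0}$.

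For a reversible machine, $\Pr\{X_t=X_0\}$ is nonincreasing in $t$, by the spectral theorem. Hence, for every $j$ and $t\le h$,

$$\Pr\nolimits_j\{X_t\ne X_0\}\le\Pr\nolimits_j\{X_h\ne X_0\}+\sqrt{h\sigma_0}.$$

Round the given times to multiples of a dyadic $h$, let $j\to\infty$, and then let $h\to0$. □

There are only countably many patterns. So Lemma 2 and a diagonal argument show that a finite infimum in (7) is attained by some sequence $\mathcal M_j$.

A general source is not the output of a finite machine, and we must attach an entropy production to it. In discrete time, put $\Phi_i=X_i$. In continuous time, let $\Phi_i$ list the dyadic samples in $[i,i+1)$ and the occupation times of all patterns in that interval.

*Lemma 3:* If $\sigma(P)<\infty$, there is a stationary sequence $(\Phi_i,\omega_i)$ in which $(\Phi_i)$ has the law induced by $P$, and

$$E\omega_0\le\sigma(P),\qquad Ee^{-\omega_0}\le1.\tag{19}$$

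Define $\Lambda_n$ as the sum of the first $n-1$ terms $\omega_i$ (the first $n$ in continuous time). If $T$ is regular and $\Pr\{\Lambda_n<T\}\le\alpha$ for all stationary machines, then the same inequality holds for this sequence.

*Proof:* Take machines converging to $P$ with $\sigma(\mathcal M_j)\to\sigma(P)$. For each, let $\omega_i$ be the entropy produced between times $i$ and $i+1$. These terms add up to (4). They have mean $\sigma(\mathcal M_j)$, and $Ee^{-\omega_i}\le1$ by (5). Thus their laws are tight and their negative parts are uniformly integrable.

Pass to a subsequence along which $(\Phi_i,\omega_i)_{i\ge0}$ converges in law. Fatou's lemma gives (19). The mixed moments of the $\Phi_i$ are integrals of finite-dimensional probabilities, so bounded convergence identifies their limiting law. Finally, $\{\Lambda_n<T\}$ is an open set, and the portmanteau theorem gives the last assertion. □

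*Proof of Theorem 1 a) and c):* Consider any infinite record in which every pattern has limiting frequency equal to its probability under $P$. Suppose that $\hat\sigma$ tends to a finite limit $\theta$ along a subsequence. Machines that nearly attain (8) then have dissipation at most $\theta+o(1)$ and satisfy $\|P_{\mathcal M}-q_{\boldsymbol x}\|\to0$. Every fixed pattern is eventually determined by a block. By Lemma 2 these machines converge to $P$, and so $\theta\ge\sigma(P)$. Therefore

$$\liminf_{n\to\infty}\hat\sigma(\boldsymbol x)\ge\sigma(P).\tag{20}$$

For ergodic $P$ this holds almost surely, which settles the case $\sigma(P)=\infty$.

Otherwise, use the sequence of Lemma 3. By the ergodic theorem, $\Lambda_n/n$ converges almost surely to some $Y$ with $EY\le\sigma(P)$. Part b) and the Borel–Cantelli lemma give $\limsup\hat\sigma\le Y$. By (20), $Y\ge\sigma(P)$ almost surely, and hence

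$$\Lambda_n/n\to\sigma(P)\quad\text{almost surely.}\tag{21}$$

This proves a). For c), Lemma 3 gives $\Pr\{\Lambda_n<nT_n\}\to0$, and (21) completes the proof. □

*Proof of Theorem 2:* a) For a word $w$ with at least two letters, let $\ell(w)=|w|-1$ be its number of transitions. Let $W(w|s)$ be the probability of the output $w$ from state $s$, and put

$$U(w)=\sum_{t=0}^{n-1}W(w|S_t).$$

This quantity is the same for a run and its reversal. Let $L=\lceil\ln^2n\rceil$ and $\beta=L(\ln^3n+1)$.

*Step 1: Absent words have small $U$.* Fix $w$ with $\ell=\ell(w)\le L$. Along each residue class modulo $\ell$ of times $t\le n-1-\ell$, the running product of the factors

$$1\{w\text{ does not occur at }t\}\,e^{W(w|S_t)}$$

is a supermartingale, since $(1-p)e^p\le1$. So the probability that $w$ is absent while this class contributes more than $\ln^3n$ to $U(w)$ is at most $e^{-\ln^3n}$. The last $\ell$ times contribute at most $\ell$.

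There are at most $2LA^{L+1}$ choices of a word and a class. Hence, with probability at least $1-\frac12n^{-2}$, every word with $\ell(w)\le L$ that is absent from $\boldsymbol X$ has $U(w)\le\beta$.

*Step 2: Repeating such words in reverse is costly.* A *list* is a set of words with $1\le\ell(w)\le L$, together with integers $m_w\ge\beta$ such that $\sum m_w\ell(w)\le n$. Say that a run *carries* the list if $U(w)\le\beta$ for all its words and the record contains $m_w$ occurrences of each $w$, no two of all these occurrences sharing a transition.

Fix a list, and put $\lambda_w=m_w/\beta$, $v(s)=\sum_w\lambda_wW(w|s)$ and $V_t=\sum_{i\ge t}v(S_i)$. Define $Z_{n-1}=1$ and

$$Z_t=Z_{t+1}+\sum_w\lambda_w1\{w\text{ occurs at }t\}Z_{t+\ell(w)}.$$

Thus $Z_0$ is the sum of the weights $\prod\lambda_w$ over all transition-disjoint families of occurrences. Since $V_t\ge v(S_t)+V_{t+\ell(w)}$, backward induction gives

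$$E\left[Z_te^{-V_t}\mid S_0,\dots,S_t\right]\le e^{-v(S_t)}(1+v(S_t))\le1.$$

If the run carries the list, then $Z_0\ge\prod\lambda_w^{m_w}$ and $V_0\le\sum m_w$. For every initial law, this event therefore has probability at most $\prod(e\beta/m_w)^{m_w}$. By (5), the probability that the reversed run carries the list while

$$\Lambda_n\le\sum_wm_w\ln\frac{m_w}{e\beta}-\frac n{\ln n}\tag{22}$$

is at most $e^{-n/\ln n}$.

A list has at most $n/\beta$ words and $2n/\beta$ letters, so there are $\exp O(n\ln n/\beta)$ lists. With probability at least $1-\frac12n^{-2}$, inequality (22) therefore fails for every list carried by the reversed run.

*Step 3: The list of phrases.* Assume that neither exceptional event occurs, and let $c=c(\boldsymbol X|\tilde{\boldsymbol X})$. The extended phrases are transition-disjoint, and their reversals are absent from $\boldsymbol X$. The reversals of those with $\ell(w)\le L$ and $m_w\ge\beta$ thus form a list carried by the reversed run. Longer phrases contribute at most $(n/L)\ln n$ to $n\Gamma$, and each remaining phrase contributes at most $\ln\beta$. Hence

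$$\Lambda_n\ge n\Gamma-c\ln(e\beta)-2n/\ln n.\tag{23}$$

It remains to bound $c$. At most $3n\ln A/\ln n$ extended phrases have $\ell(w)>\ln n/(3\ln A)$. The others take at most $2An^{1/3}$ distinct values. Among them, those with $m_w\le n^{1/3}$ number at most $2An^{2/3}$, and the rest number at most $3n\Gamma/\ln n$. Therefore

$$c=O\big((1+\Gamma)\,n/\ln n\big).\tag{24}$$

Since $\ln\beta=O(\ln\ln n)$, (23) and (24) give (11). □

b) Part a), Lemma 3, the Borel–Cantelli lemma and (21) give $\limsup\Gamma\le\sigma(P)$. Inequality (24) holds for every sequence, so $c=O(n/\ln n)$ almost surely.

Fix $\epsilon>0$. Choose a finite-order Markov measure $Q$ with positive transition probabilities such that $\lim-\frac1n\ln Q(\boldsymbol X)\le H+\epsilon$. The weights $Q(w)/[\ell(w)(\ell(w)+1)]$ sum to 1 over words with at least two letters. Gibbs' inequality and concavity of the logarithm give

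$$\sum_wm_w\ln\frac{c-1}{m_w}\le\sum_wm_w\ln\frac{\ell(w)(\ell(w)+1)}{Q(w)}\le-\ln Q(\boldsymbol X)+O\left(c\ln\frac{2n}c\right).$$

The last term is $o(n)$, and the left side equals $c\ln n-n\Gamma+o(n)$. By (1), $\Delta\le\Gamma+\epsilon+o(1)$. □

c) We use the following converse [16, Sec. II.1]: for an ergodic source and any sequence of prefix codes, the lower limit of the code length per letter is almost surely at least $H$.

Fix $0<d_2<d_1<d$ and $\epsilon>0$. Let $\mathcal T$ be the set of words with $P(\tilde w)\le e^{-d_1|w|}P(w)$. Call a position *good* if all words of length at least $\ell_1$ that start there belong to $\mathcal T$. For large enough $\ell_1$, the ergodic theorem shows that eventually at most $\epsilon n$ of the first $n$ positions are not good.

Let $\mathcal D_\ell$ be the set of words in $\mathcal T$ of length $\ell$ whose reversals occur in $\boldsymbol X$. Then $E|\mathcal D_\ell|\le ne^{-d_1\ell}$. Apply Markov's inequality and the Borel–Cantelli lemma along $n=2^j$, and note that $\mathcal D_\ell$ grows with $n$. Almost surely, for all large $n$,

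$$|\mathcal D_\ell|\le ne^{-d_2\ell}\quad\text{for all }\ell\ge\sqrt{\ln n}.$$

These dictionaries can be written out in $o(n)$ nats.

We need only consider those $n$ for which $c\ln n\le(H+d)n$. From each phrase remove the letters that precede its first good position, or all its letters if it has none. If the remainder has length $\ell\ge\sqrt{\ln n}$, it belongs to $\mathcal D_\ell$ and is indexed by $\ln n-d_2\ell+O(1)$ nats. The other letters number at most $\epsilon n+c\sqrt{\ln n}$ and are sent literally. The cut points cost $o(n)$.

The shortest description of this form defines a prefix code. Its length is at most

$$c\ln n-(1-\epsilon)d_2n+\epsilon n\ln A+o(n).$$

Apply the converse and (1), and let $\epsilon\to0$ and $d_2\to d$. □

*Proof of the Proposition:* Take a chain that realizes $P$, and let $u_j(s)$ be the law of its first $j$ outputs from state $s$. Partition the states into finitely many cells, on each of which $f$ is constant and $u_k$ varies by at most $\epsilon$. The law of two consecutive cells is the flux of a stationary machine. By data processing, its dissipation is at most $D(M\|M^T)$.

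By induction on $j\le k$, the $j$-letter output law of this machine from a cell is within $(j-1)\epsilon$ of the average of $u_j$ over that cell. Indeed, each step replaces $u_{j-1}(S_1)$ by its cell average. Letting $k\to\infty$ with $k\epsilon\to0$ gives $\sigma(P)\le D(M\|M^T)$.

For the reverse direction we may assume $\sigma(P)<\infty$, since the shift on $\mathsf A^{\mathbb N}$ always realizes $P$. Let $\mathcal M_j$ attain (7). As in the prediction process [17], represent each state by the law $u$ of its whole future output. Such laws lie in the compact space of measures on $\mathsf A^{\mathbb N}$ with a deterministic first letter. The image of each flux has equal marginals and satisfies

$$\int g(u)\left[u(aw)-u(a)u'(w)\right]dM(u,u')=0\tag{25}$$

for every continuous $g$, letter $a$ and word $w$.

A weak limit $M$ of these images has the same properties, and $\int u\,dM=P$. Data processing and lower semicontinuity give $D(M\|M^T)\le\sigma(P)$. Consider the stationary chain with pair law $M$, whose output is the first letter of $u$. By (25) and induction on $|w|$, its output law from almost every state $u$ is $u$ itself. So it realizes $P$. □

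*Remarks:*

1) The error terms have not been optimized, and $n_0$ is large. No rate of convergence is asserted in Theorem 1 a).

2) In discrete time, the partition above reduces (8), within any given accuracy, to machines with a bounded number of states. We do not have an efficient algorithm for (8). The statistic $\Gamma$ is efficient, but we do not claim that it attains $\sigma(P)$.

## III. Printing Individual Sequences by Finite-State Machines and Universal Discrimination of Equilibrium

Definition (7) asks a machine to imitate the statistics of a source. In the approach of [1] and [2], one instead fixes an individual sequence and restricts the machines. We now show, in discrete time, that this approach leads to the same quantity.

Let $x$ be an infinite sequence in which every word has a limiting frequency, and let $x^n$ be its prefix of length $n$. The frequencies define a stationary law $P_x$, which need not be ergodic. Its entropy rate $H_x$ is the finite-state compressibility of $x$ [1]. No fixed machine prints $x^n$ with probability larger than $e^{-nH_x+o(n)}$ [18]. We ask how much a machine must dissipate to approach this limit.

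*Definition:* The sequence $x$ is *printable at dissipation* $\theta\in[0,\infty)$ if for every $\epsilon>0$ there is a machine such that, for all large $n$,

$$\Pr\{\boldsymbol X=x^n,\ \Lambda_n\le n(\theta+\epsilon)\}\ge e^{-n(H_x+\epsilon)}.\tag{26}$$

*Theorem 3:* A sequence $x$ with limiting frequencies is printable at dissipation $\theta$ if and only if $\theta\ge\sigma(P_x)$.

There is no exceptional set of sequences in this theorem. By (20), the lower limit of $\hat\sigma(x^n)$ is at least the printing cost for every such $x$. By Theorem 1 a), the two agree for almost every sequence from any ergodic source.

*Proof of Theorem 3:* *Converse part.* We combine Lemma 1 with the permutation argument behind the bound of [18]. Fix $k$ and $\epsilon\le\frac14$, and take a machine with $S$ states that satisfies (26). Fix $m\ge(k+4\ln S)/\epsilon$, and let $n=rm+1$.

Some choice of the states $S_0,S_m,\dots,S_{rm}$ accounts for at least a fraction $S^{-r-1}$ of the probability in (26). These states cut the run into $r$ segments. Permuting segments that have the same pair of end states changes neither the probability of the run nor $\Lambda_n$.

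Let $\hat H_m$ be the empirical entropy of the $r$ consecutive $m$-letter words that follow the first letter of $x$. By the multinomial bound, the permutations produce at least

$$\exp\{r(\hat H_m-2\ln S)-O(\ln n)\}$$

distinct records. Moreover, $\liminf\hat H_m\ge mH_x$. To see this, take a limit point of the empirical measures of $x$ under the $m$-fold shift. The average of its $m$ shifts is $P_x$, so its entropy under the $m$-fold shift is $mH_x$. This is at most the entropy of one of its $m$-letter words.

Let $G$ be the event that the record is one of these and $\Lambda_n\le n(\theta+\epsilon)$. For large $n$,

$$\Pr(G)\ge\exp\{-n[\epsilon+3m^{-1}\ln S+o(1)]\}\ge e^{1-2\epsilon n}.$$

On $G$, the $k$-block frequencies are within $k/m+o(1)\le\epsilon+o(1)$ of those of $P_x$.

Apply Lemma 1 with $\delta=2\epsilon$, $\eta=\sqrt\epsilon$, and $\theta+\epsilon$ in place of $\theta$. It gives a stationary machine with dissipation at most $\theta+\epsilon+2\sqrt\epsilon+o(1)$. Its $k$-block law approaches that of $P_x$ as $n\to\infty$ and then $\epsilon\to0$. Since $k$ is arbitrary, $\sigma(P_x)\le\theta$.

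*Direct part.* Write $P=P_x$, assume $\sigma(P)<\infty$, and fix a large $k$. Choose a stationary machine $\mathcal M$, with all $\mu(s)>0$, such that

$$\sigma(\mathcal M)\le\sigma(P)+1/k,\qquad P(w)\le(1+1/k)P_{\mathcal M}(w)\quad\text{for all }w\in\mathsf A^k.$$

Add one *hub* state for each letter, with that letter as its output. From a hub, move to each hub with probability $1/(2A)$ and to an old state $s$ with probability $\mu(s)/2$. From an old state, move to each hub with probability $1/(kA)$ and otherwise follow $W$. Start at a uniformly chosen hub.

Next we select windows of length $k$ in $x^n$. Cut $x^n$ into segments of length $k^2$. In each segment choose a residue modulo $k+1$, uniformly and independently, and take the windows that start at that residue and lie strictly inside the segment. Discard those whose word has $P(w)=0$. The windows leave $O(n/k)+o(n)$ positions uncovered. By the weak law of large numbers, some choice of residues uses each word $w$ at most $nP(w)/(k+1)+o(n)$ times. Fix such a choice.

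Consider the event that the machine prints $x^n$ and occupies old states exactly in the windows. A window with word $w$, including its entry and exit steps, contributes a probability factor

$$\frac12P_{\mathcal M}(w)\left(1-\frac1k\right)^{k-1}\frac1{kA}\ge\frac{P(w)}{4ekA}.$$

Every other letter contributes a factor of at least $1/(2A)$. With $H_k$ denoting the $k$-block entropy of $P$, the event has probability at least

$$\exp\{-n[H_k/k+O(k^{-1}\ln k)+o(1)]\}.$$

In (4), steps between hubs contribute zero and the boundary term is bounded. A window with its entry and exit steps contributes exactly the entropy $\Lambda_k$ of the corresponding run of $\mathcal M$. Given the event, these contributions are independent and bounded. By (5), the negative part of $\Lambda_k$ has mean at most 1, and therefore

$$\sum_wP(w)E_{\mathcal M}[\Lambda_k^+\mid w]\le(1+1/k)\,(k\sigma(\mathcal M)+1).$$

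Chebyshev's inequality now gives $\Lambda_n\le n(\sigma(P)+3/k)$ with conditional probability tending to 1. Since $H_k/k\to H_x$, (26) holds for large $k$. □

We close with a classification problem, in either discrete or continuous time. Call $P$ an *equilibrium source* if $\sigma(P)=0$. In discrete time, the Proposition shows that these are exactly the functions of stationary reversible Markov chains on standard Borel spaces.

*Corollary:* Reject equilibrium when $\hat\sigma(\boldsymbol x)>\gamma_n$. For $n\ge n_0(A)$, this test rejects any given equilibrium source with probability at most $e^{-\sqrt n}$. For every ergodic source, it almost surely makes only finitely many wrong decisions.

*Proof:* If $\sigma(P)=0$, then (19) gives $E[e^{-\omega_0}-1+\omega_0]\le0$, so $\omega_0=0$ almost surely. Lemma 3 and (9) give the stated bound, which is summable in $n$. If $\sigma(P)>0$, apply Theorem 1 a). □

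The test detects more than asymmetry in time. Let $X_t=\pm1$ interleave two independent symmetric Markov chains, with $\Pr\{X_{t+2}=X_t\}=a\in(0,\frac12)$. This source equals its own reversal. However, $EX_0X_2<0$, whereas a function of a reversible chain satisfies $EX_0X_2=E\big[E(X_2|S_1)^2\big]\ge0$. The test therefore eventually rejects it.

No test for time symmetry of the observed law can have the two properties in the Corollary. The equal mixture of any source with its reversal is time-symmetric, and it gives every event at least half of its original probability. A test with false-alarm probability at most $\alpha$ for all time-symmetric sources thus has power at most $2\alpha$ against every source. Hidden equilibrium, although it refers to states that are never observed, is the property that one sequence can test with a uniform guarantee.
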